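# The Complexity of Planning Risky Package Deliveries Over Multiple Epochs with One or Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the greedy solution of Wilson, Hudack and Sundaram for risk-aware package delivery can be accelerated or extended. For one agent, $n\ge2$ packages and $K$ epochs, we show that computing the optimal expected reward takes $\Theta(n\log(n+K))$ operations in the algebraic computation tree model. We then add a second agent, let the dispatcher replan between epochs, and write $K$ in binary. With identical agents, an optimal policy may need $2^{n-2}$ different partitions of the packages, and comparing its reward with a threshold is #P-hard under Turing reductions. When the success probabilities depend on the agent, this comparison is PSPACE-complete, as is deciding whether a given package should go to a given agent in the first epoch. The hardness results concern exact optimization over exponentially many epochs. The infinite horizon problem with two agents remains solvable in $O(n)$ operations.

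## I. INTRODUCTION

A robot that is lost on a delivery forfeits every delivery it could have made later. Wilson, Hudack and Sundaram [1] formalized this tradeoff for one agent that serves the same $n$ locations in each of $K$ epochs. They showed that an optimal plan sorts the packages by a reward-to-risk ratio and delivers those above a threshold. They state the running time as $O(Kn\log n)$ in their abstract and as $O(n\log n)$ in their text. They also solve the infinite horizon problem in $O(n)$ time, and they leave multi-agent variants for future work.

A single epoch is essentially the problem of scheduling unreliable jobs. That problem is NP-hard on two machines [2], where the ratio rule gives a $0.8531$-approximation [3]. It is also NP-hard on one machine if jobs have selection costs [4]. Stronger lower bounds are known in other stochastic models. Scheduling with random processing times is #P-hard [5], even on two machines [6]. Markov Decision Processes (MDPs) with a binary horizon are EXPTIME-complete when the number of states is unbounded [7].

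In this paper, we first settle the cost of the single-agent problem at $\Theta(n\log(n+K))$ arithmetic operations and comparisons, for $n\ge2$. Thus the optimal reward can be computed in $O(n\log n)$ operations exactly when $K$ is polynomial in $n$. We then formulate a two-agent problem with replanning between epochs. For $K$ in binary, solving it exactly is #P-hard with identical agents and PSPACE-complete with agent-dependent risks.

Our results go beyond the earlier ones in two respects. First, the added hardness comes from repeating the epoch: with $K$ in unary, the threshold question is in NP, so the NP-hardness of [2] is the most one can expect there. Second, our MDP has only four states, although it has exponentially many actions. The entire computation must therefore be carried by one real number, on which the Bellman operator acts monotonically and convexly. This excludes the many counters of [7] and the non-monotone piecewise linear bijections of [8]. We instead adapt the compute-and-undo method of Barrington [9] and of Ben-Or and Cleve [10].

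## II. PROBLEM FORMULATION

Packages $t_1,\dots,t_n$ are available at a depot in every epoch. Package $t_i$ earns $r_i\ge0$ on arrival. The agent survives the outward and return legs independently, each with probability $\rho_i\in[0,1)$. Failure is permanent and costs $\theta\ge0$. In each epoch the agent executes an ordered list of distinct packages. Let $u_k$ be the optimal expected reward over $k$ epochs, with $u_0=0$.

**Problem 1** (Risk-Aware Single-Agent Package Delivery, RSPD [1]). Compute $u_K$ and a plan that attains it.

The reward-to-risk ratio of $t_i$ is $\gamma_i=r_i\rho_i/(1-\rho_i^2)$. We use the following result, which we call the *ratio rule* [1, Lemmas 1–3]. If $k$ epochs follow the current one, it is optimal to deliver the packages with $\gamma_i>\theta+u_k$, in non-increasing order of ratio. This is the only optimal list if all $\rho_i>0$, the ratios are distinct, and none equals $\theta+u_k$. The same ordering is optimal for any prescribed set of packages.

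Rewards telescope when ratios are equal, as is also used in [4]. If a run of packages with ratio $\gamma$ is started with probability $p$ and survived with probability $p'$, then its deliveries earn
$$\gamma(p-p').\tag{1}$$

Now consider two agents with common rewards and a common cost $\theta$. Agent $j$ has success probabilities $\rho_{i,j}\in[0,1)$ and corresponding ratios $\gamma_{i,j}$. At the start of each epoch, the dispatcher sees which agents are alive and gives them disjoint lists. The lists are fixed for that epoch, and failures are independent.

Let $u_{k,j}$ be the optimal reward of agent $j$ alone, and let $w_k$ be that of both agents. For lists $A$ and $B$, let $E_1(A),E_2(B)$ be their expected net rewards and $a,b$ their survival probabilities. Then $w_0=0$ and
$$w_{k+1}=\max_{A,B}\big[E_1(A)+E_2(B)+ab\,w_k+a(1-b)u_{k,1}+(1-a)b\,u_{k,2}\big].\tag{2}$$

**Problem 2** (Risk-Aware Two-Agent Package Delivery, RTPD). The data are rational and $K$ is given in binary. The *value question* asks whether $w_K\ge W$ for a given rational $W$. The *assignment question* asks whether some optimal policy gives a designated package to agent 1 in the first epoch.

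## III. LIMITS ON COMPUTING OPTIMAL DELIVERY PLANS

### A. One Agent

The ratio rule produces nested lists. We first show that essentially every nested plan occurs.

**Lemma 1.** Let $\theta=0$ and let all $\rho_i$ equal a fixed $\rho\in(0,1)$. For any integers $K=k_1\ge k_2\ge\dots\ge k_n\ge1$, there are positive rewards for which the unique optimal plan delivers $t_i$ in exactly the last $k_i$ epochs, with each list in order of index.

*Proof.* Choosing rewards is the same as choosing ratios. Fix $\gamma_1=1$ and let the other ratios range over $[0,1]$. By (1), the reward of a plan is at most its failure probability, so $u_k<1$. Delivering only $t_1$ gives $u_{k+1}\ge1-\rho^2+\rho^2u_k>u_k$.

Each $u_k$ is continuous in the ratios. Brouwer's theorem therefore gives a point of $[0,1]^{n-1}$ at which
$$\gamma_i=u_{k_i-1}+(u_{k_i}-u_{k_i-1})/i\qquad(2\le i\le n).$$
At this point, $u_{k_i-1}<\gamma_i<u_{k_i}$ and $1>\gamma_2>\dots>\gamma_n>0$. The ratio rule gives the claim. ∎

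An algebraic computation tree performs $+,-,\times,\div$ and three-way sign tests on real inputs and constants. Its cost is its depth, and it may depend on $n$ and $K$. We combine Lemma 1 with a standard degree argument for polyhedra (see [11]).

**Theorem 1.** For $n\ge2$ and $K\ge1$, one can compute $u_K$ and a description of an optimal plan in $O(n\log(n+K))$ operations. Every algebraic computation tree that decides whether $u_K\le1$ has depth $\Omega(n\log(n+K))$, even if $\theta=0$ and all $\rho_i$ equal a fixed $\rho\in(0,1)$.

*Proof.* Sort the packages by ratio. For every $j$, compute the expected delivery reward $R_j$ and the survival probability $P_j$ of the first $j$ packages. The sequence $U_k=u_k+\theta$ is non-decreasing, and $U_{k+1}=R_j+P_jU_k$ for $j=|\{i:\gamma_i>U_k\}|$.

For $j=n,\dots,1$, iterate $U\mapsto R_j+P_jU$ until $U\ge\gamma_j$ or the epochs run out. The iterates are monotone, so repeated squaring of this affine map and binary search complete the phase in $O(\log(K+1))$ operations. The order and the phase lengths describe the plan. This proves the upper bound.

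For the lower bound, apply Lemma 1 to every ordering of the packages. It gives
$$\mathcal N=n!\binom{K+n-2}{n-1}\ge\max\{n!,K^{n-1}\}$$
plans, each uniquely optimal at some positive reward vector. Scale that vector so that $u_K=1$. Nearby, $u_K$ equals the plan's reward, which is a linear form in $r$. These forms are distinct by uniqueness. Hence the boundary of $\{r:u_K\le1\}$ contains relatively open parts of $\mathcal N$ distinct hyperplanes.

A tree of depth $T$ has at most $3^T$ reachable tests. Each tests a quotient of polynomials of degree at most $2^T$. Let $\Pi$ be the product of all these polynomials that are not identically zero. Near any point where $\Pi\ne0$, the tree's answer is constant. Thus $\Pi$ vanishes on all $\mathcal N$ hyperplanes, and $\mathcal N\le\deg\Pi\le2\cdot6^T$. ∎

### B. Conventions for the Reductions

Both reductions use $\theta=0$ and a small parameter $\varepsilon$. A package has *size* $\lambda$ and ratio $\gamma$ for an agent if $\rho=e^{-\lambda}$ and $r=2\gamma\sinh\lambda$. A list of total size $\lambda$ is survived with probability $e^{-2\lambda}$.

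In these reductions, $O$, $\Omega$ and $\Theta$ hide positive factors between $2^{-p}$ and $2^p$. Here $p$ is polynomial in the length of the source instance and **does not depend on $\varepsilon$**. In particular, the horizon satisfies $K=O(1)$. All estimates then hold for $\varepsilon=2^{-P}$ with a sufficiently large polynomial $P$.

We construct real instances and round them afterwards. If rewards are at most 1, changing every parameter by at most $\delta$ changes the reward of any policy by at most $3n^2K^2\delta$. Indeed, a mission has at most $2nK$ legs and earns at most $nK$, so the bound follows by coupling the legs.

We also need a standard encoding of circuits.

**Lemma 2.** From a Boolean circuit one can compute in polynomial time an integer affine form $\mathcal E$ in 0/1 variables, including one variable for each wire, with the following property. An assignment to the wires extends to a zero of $\mathcal E$ exactly when it is a correct computation. One may also require that the output be 1.

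*Proof.* We have $z=\mathrm{NAND}(x,x')$ exactly when $x+x'+2z-y-2=0$ for some $y\in\{0,1\}$. Write one such equation per gate, and optionally $z_{\rm out}-1=0$. Add the left sides with distinct powers of 4 as weights. Each left side has absolute value at most 3, so the sum vanishes only if all of them do. ∎

### C. Two Identical Agents

One agent needs at most $n+1$ different lists. We now make two identical agents solve a new subset sum problem in every epoch.

Let $h_1,\dots,h_m$ be positive integers and write $h(S)=\sum_{i\in S}h_i$. Define $\Lambda$ by $e^{-2\Lambda}=(1+e^{-2\varepsilon})/2$, so that $\Lambda=\varepsilon/2+O(\varepsilon^2)$. The instance has:

- $m$ *small* packages, with ratio 2 and sizes $\varepsilon^2h_i/2$;
- a *ballast* package with ratio 2, which brings the total size at ratio 2 to $\Lambda$;
- a *last* package with ratio 1 and size $\varepsilon$.

**Lemma 3.** Suppose both agents are alive and $k<K$ epochs follow the current one. Every optimal assignment uses all packages. The agent with the last package does not get the ballast, and it gets a set $S$ of small packages that minimizes $|h(S)-k|$. Assignments not of this form lose $\Omega(\varepsilon^4)$. Moreover,
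$$w_K=\bar w_K-2\varepsilon^4Q_K+O(\varepsilon^5),\qquad Q_K=\sum_{k=0}^{K-1}\min_S\,(h(S)-k)^2,\tag{3}$$
where $\bar w_K$ depends only on $K$ and $\varepsilon$.

*Proof.* All continuation values are $O(\varepsilon)$ and all ratios are at least 1. Appending an unassigned package therefore gains $\Omega(\varepsilon^2)$, with one agent or two. Put $s=e^{-2\Lambda-2\varepsilon}$. By (1),
$$u_{k+1}=2-e^{-2\Lambda}-s+su_k.$$
So $u_k=4k\varepsilon+O(\varepsilon^2)$, and $u_k$ does not depend on the $h_i$.

Let $y$ be the total size at ratio 2 given to the agent with the last package. With both lists in ratio order, (1) and (2) give
$$w_{k+1}=4+s(w_k-2u_k)-\min_y\Psi_k(y),$$
$$\Psi_k(y)=(2-u_k)e^{-2\Lambda}e^{2y}+\big(1+(1-u_k)e^{-2\varepsilon}\big)e^{-2y},$$
where $y$ ranges over the attainable sizes. Over all real $y$, the minimum is at
$$y_k^*=\tfrac14\ln\Big(1+\frac{u_k\tanh\varepsilon}{2-u_k}\Big)=\tfrac12k\varepsilon^2+O(\varepsilon^3).$$
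Also $\Psi_k(y)=\Psi_k(y_k^*)\cosh(2y-2y_k^*)$ and $\Psi_k(y_k^*)=4+O(\varepsilon)$.

If $y$ includes the ballast, then $\Psi_k(y)-\Psi_k(y_k^*)=\Omega(\varepsilon^2)$. Otherwise $y=\varepsilon^2h(S)/2$, and this difference is $2\varepsilon^4(h(S)-k)^2+O(\varepsilon^5)$. This proves the claims about assignments. Define $\bar w_k$ by the same recursion with $\Psi_k(y_k^*)$ in place of the minimum. Since $s^k=1+O(\varepsilon)$, subtracting the two recursions gives (3). ∎

**Theorem 2.** Consider RTPD with identical agents and $\theta=0$.

(a) For every $n\ge3$, there is an instance with $n$ packages, $K=2^{n-2}$ and polynomial bit length in which the optimal partition, while both agents survive, is different in every epoch.

(b) The value question is #P-hard under polynomial-time Turing reductions.

*Proof.* Round all parameters to within $\varepsilon^6$, which preserves (3) and the gaps in Lemma 3. For (a), take $h_i=2^{i-1}$ for $i\le n-2$. The optimal set $S$ is then the binary expansion of $k$.

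For (b), we count the satisfying assignments of a formula $\varphi$ on $l$ variables. Take a circuit that accepts $j\in[0,2^{l+1})$ unless $j$ is odd and $\lfloor j/2\rfloor$ satisfies $\varphi$. Apply Lemma 2, requiring acceptance, and let $j(x)$ be the number on the input wires. The form $2^{l+1}\mathcal E(x)+j(x)$ attains a value $j\in[0,2^{l+1})$ exactly when $j$ is accepted.

Complement the variables with negative coefficients and drop those with coefficient zero. The form becomes $h(S)-T$ with positive integers $h_i$, and $T\ge0$ because 0 is accepted. Since every even $j$ is accepted, $T+j$ is at distance exactly 1 from the subset sums when $j$ is rejected. The desired count is therefore $Q_{T+2^{l+1}}-Q_T$.

To find $Q_K$, use binary search to approximate $w_K$ within $\varepsilon^5$. Do this also for an instance from (a) with the same $\varepsilon$ and enough small packages that its own $Q_K$ is zero. By (3), the difference determines the integer $Q_K$. ∎

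### D. Two Agents with Different Risks

In Lemma 3, the coefficient of $w_k$ does not depend on the partition, so the recursion only accumulates a sum. Different risks make that coefficient depend on the partition, which lets each decision react to the sum accumulated so far.

Put $\kappa=\varepsilon^7$ and $g=1+\kappa$. An *ordinary* package has size $\lambda=\Theta(\varepsilon)$ and ratio 1 for agent 1. For agent 2 it has the same reward and ratio $g$, and hence size
$$f(\lambda)=\operatorname{arsinh}(g^{-1}\sinh\lambda).$$
Since $gf'(\lambda)=(1-(1-g^{-2})\tanh^2\lambda)^{-1/2}$, for $0\le\lambda=O(\varepsilon)$ we have
$$gf(\lambda)=\lambda+\kappa\nu(\lambda),\qquad\nu'(\lambda)=\lambda^2+O(\varepsilon^4),\qquad\nu(\lambda)=\lambda^3/3+O(\varepsilon^5).\tag{4}$$

For a set $A$ of ordinary packages, let $\lambda(A)$ and $f(A)$ be its total sizes for agents 1 and 2. Let $2H$ be the total size of all ordinary packages for agent 1. Add one package $t_*$ with $\rho_{*,1}=0$. For agent 2, give it ratio $g$ and size $\sum_i(\lambda_i-f(\lambda_i))=\Theta(\kappa\varepsilon)$. Either agent now survives all the packages it can reach with probability $s=e^{-4H}$. Define
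$$\mathcal L(\lambda,\mu;x)=e^{2\mu-2\lambda}x+e^{4H-2\lambda}+ge^{2\mu}-1-g,\qquad\ell_A(x)=\mathcal L(\lambda(A),f(A);x).$$

**Lemma 4.** Write $w_k=(1+g)(1-s^k)-s^kx_k$. Then $x_0=0$ and
$$x_{k+1}=\min_A\ell_A(x_k),\tag{5}$$
where agent 1 receives a set $A$ of ordinary packages and agent 2 receives everything else. Assignments not of this form lose $\Omega(\kappa\varepsilon)$.

*Proof.* The ratio rule gives $u_{k,1}=1-s^k$ and $u_{k,2}=g(1-s^k)$. The coefficient of $a$ in the continuation value of (2) is non-negative, since $w_k\ge u_{k,2}$. So if agent 1's list contains $t_*$, cutting it just before $t_*$ does no harm.

For lists with $t_*\notin A$, the bracket in (2) equals $1+g-s^k(a+gb+abx_k)$. Hence
$$x_{k+1}=\min\,(a+gb+abx_k)/s-1-g.$$
As $a,b\ge s$, induction gives $x_k\ge0$. Appending any unassigned package to $B$ therefore gains $\Omega(\kappa\varepsilon)$. When all packages are assigned, $a=e^{-2\lambda(A)}$ and $b=se^{2f(A)}$, which gives (5). ∎

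The map in (5) is increasing and concave. We next show that compositions of such maps can evaluate a quantified Boolean formula $\Phi$, which is a PSPACE-complete task [12]. Let $\Phi$ be in prenex form with $d\ge1$ variables. View it as a complete AND/OR tree of height $d$, with values $+1$ for true and $-1$ for false.

For $0<\omega\le1/100$, let $q=1/(1-\omega)$. An *instruction* is a map
$$z\mapsto\min(\alpha_0z,\alpha_1z)+\delta,\qquad\alpha_0,\alpha_1\in\{1,q,q^{-1}\},\quad\delta\in\{0,\pm1,\pm\omega,\dots,\pm\omega^d\}.$$

**Lemma 5.** A sequence of at most $49^d$ instructions takes $0$ to $\omega^d$ if $\Phi$ is true and to $-\omega^d$ otherwise. All intermediate values lie in $[-11,11]$. The length of the sequence, and its $k$-th instruction with $\omega$ left as a symbol, are computable in polynomial time.

*Proof.* For each node of height $l$ and value $V$, and for each sign, we build a program that maps every $z$ with $|z|\le10\omega^l$ to $z\pm V\omega^l$. At a leaf, one instruction suffices.

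Consider a node whose children have height $l$ and values $V_1,V_2$, and put $\eta=\omega^l$. For a guess $(\bar V_1,\bar V_2)\in\{\pm1\}^2$, let
$$Z=\bar V_1V_1+\bar V_2V_2+1.$$
Then $|Z|=3$ if the guess is correct and $|Z|=1$ otherwise. Two child programs and one instruction add $\pm Z\eta$ to $z$.

Let $T_\pm$ add $\pm Z\eta$, apply $z\mapsto\min(z,qz)$, and add $\mp Z\eta$. If it starts from $|z|\le\eta$, each child program is called on a value of magnitude at most $(4q+3)\eta<10\eta$, as required. Thus
$$T_\pm(z)=\begin{cases}z,&\pm Z>0,\\ qz-(q-1)|Z|\eta,&\pm Z<0.\end{cases}$$

A *test* runs $T_+$, runs $T_-$, divides by $q$, and adds $\omega\eta$. If it starts from $|z|\le\eta/2$, then $|T_+(z)|\le\eta$. Exactly one of $T_+$ and $T_-$ multiplies by $q$, whatever the children's values are. The test therefore returns $z-\omega(|Z|-1)\eta$. That is, it subtracts $2\omega\eta$ for a correct guess and does nothing otherwise.

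To add $\pm V\omega\eta$, first add $\omega\eta$. Then test each of the at most three guesses for which $\pm V$ would be $-1$. Every test starts from $|z|\le11\omega\eta<\eta/2$. This completes the induction and gives the bound on intermediate values.

The program uses at most 24 child programs and 25 other instructions. Its length depends only on the height and the sign. One can therefore tabulate the lengths and find the $k$-th instruction by descending the tree. ∎

Append the instruction with $(\alpha_0,\alpha_1,\delta)=(q,1,0)$. Number the instructions $0,\dots,K-1$, which fixes the horizon $K$, and let $z_0=0,z_1,\dots,z_K$ be the successive values. For a branch $\beta\in\{0,1\}$ of instruction $k$, call $\tau(k,\beta)=(\alpha_\beta,\delta)$ its *type*. In the last instruction, branch 1 is the smaller exactly when $\Phi$ is true.

Let $N=35(d+2)+1$. Take a polynomial-size circuit with inputs $k$ and $\beta$, where an input $k\ge K$ is read as $K-1$. For each type $\tau$ and each $0\le i<N$, it outputs the binary expansion of $k^i$ if $\tau=\tau(k,\beta)$, and zero otherwise. This circuit does not depend on $\varepsilon$.

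Apply Lemma 2, and let $M$ be the number of variables. Replace variable $v$ by $(\xi_0+\xi_v)/2$, multiply the constant term by $\xi_0$, and double. We obtain an integer equation
$$\sum_{v=0}^Mh_v\xi_v=0,\qquad\xi\in\{\pm1\}^{M+1}.\tag{6}$$
Call $\xi$ *valid* if (6) holds and $\xi_0=1$. Every valid vector encodes a computation on some $(k,\beta)$, and every pair occurs.

Only now choose $\varepsilon$, and set
$$\omega=\kappa^5,\qquad L_v=100^v\varepsilon,\qquad H=15\sum_{v=0}^ML_v,\qquad gJ=H+285\kappa\sum_{v=0}^ML_v^3.$$
Note that $\varepsilon^N=\varepsilon\omega^{d+2}$. Define the *base line* by $\sigma x+c=\mathcal L(H,J;x)$. It satisfies $1-\sigma=\Theta(\kappa\varepsilon)$ and $c=\Theta(\varepsilon)$.

The instructions vary with $k$, but (5) offers the same lines in every epoch. We therefore let the leading digits of $x$ select the instruction. Put
$$y_k=c\,\frac{1-\sigma^k}{1-\sigma},\qquad p_k=y_k+\kappa^3y_k^2,\qquad m_k=\sigma^k(1+2\kappa^3y_k),\qquad\hat x_k=p_k+m_k\omega z_k.$$
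For a type $\tau=(\alpha,\delta)$, define the line
$$\ell_{k,\tau}(x)=p_{k+1}+m_{k+1}\big(\alpha(x-p_k)/m_k+\omega\delta\big).$$

**Lemma 6.** For $0\le k<K$, we have $\min_\beta\ell_{k,\tau(k,\beta)}(\hat x_k)=\hat x_{k+1}$. For $0\le j<K$ with $j\ne k$ and every type $\tau$, the value $\ell_{j,\tau}(\hat x_k)$ exceeds $\hat x_{k+1}$ by $\Omega(\kappa^4\varepsilon^3)$.

*Proof.* The first claim follows from
$$\ell_{k,\tau}(\hat x_k)=p_{k+1}+m_{k+1}\omega(\alpha z_k+\delta).\tag{7}$$
For the second, let $D=y_k-y_j$, so that $|D|=\Theta(\varepsilon)$ and $y_{k+1}-y_{j+1}=\sigma D$. Then
$$p_k-p_j=(1+2\kappa^3y_j)D+\kappa^3D^2,$$
$$p_{k+1}-p_{j+1}=(1+2\kappa^3y_{j+1})\sigma D+\kappa^3\sigma^2D^2.$$
On substitution the terms linear in $D$ cancel, leaving
$$\ell_{j,\tau}(\hat x_k)-\hat x_{k+1}=\kappa^3D^2\,(m_{j+1}/m_j-\sigma^2)+O(\omega).$$
Since $m_{j+1}/m_j\ge\sigma$, the first term is $\Omega(\kappa^4\varepsilon^3)$. It dominates $\omega=\kappa^4\varepsilon^7$. ∎

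It remains to produce these exponentially many lines from polynomially many packages.

**Lemma 7.** There are disjoint groups $\mathcal G_v^+,\mathcal G_v^-$ for $0\le v\le M$, each of at most three ordinary packages and together of size $2H$, with the following properties. Write $A(\xi)=\bigcup_v\mathcal G_v^{\xi_v}$, and let $x=O(\varepsilon)$.

(i) If $\xi$ is valid and encodes $(k,\beta)$, then $\ell_{A(\xi)}(x)=\ell_{k,\tau(k,\beta)}(x)+O(\varepsilon^N)=\sigma x+c+O(\kappa^3)$.

(ii) For every other set $A$, the value $\ell_A(x)$ exceeds $\sigma x+c$ by $\Omega(\kappa\varepsilon^3)$.

The sizes can be computed to polynomially many bits in polynomial time.

*Proof.* **Step 1: the required totals.** Let $k$ range over the complex disc $|k|\le1/\varepsilon$. There $\sigma^k=1+O(\kappa)$, $y_k=O(1)$ and $y_{k+1}=\sigma y_k+c$. Hence the slope $\sigma'$ and intercept $c'$ of $\ell_{k,\tau}$ are analytic in $k$ and lie within $O(\kappa^3)$ of $\sigma$ and $c$.

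This line equals $\mathcal L(\lambda,\mu;\cdot)$ when $X=e^{4H-2\lambda}$ and $Y=ge^{2\mu}$ satisfy
$$X+Y=c'+1+g,\qquad XY=ge^{4H}\sigma'.$$
For the base line, the two roots differ by $e^{2H}(g\sigma-1)=\Theta(\kappa)$. The discriminant is thus $\Theta(\kappa^2)$, and it is perturbed by $O(\kappa^3)$. So the roots remain analytic and move by $O(\kappa^2)$. We obtain analytic functions $F_\tau,G_\tau=O(\kappa^2)$ on the disc with
$$\ell_{k,\tau}(x)=\mathcal L\big(H+F_\tau(k),\,J+G_\tau(k)/g;\,x\big).$$

By Cauchy's estimate, their $i$-th Taylor coefficients at 0 are $O(\kappa^2\varepsilon^i)$. For $0\le k<K$, dropping the terms of degree at least $N$ causes an error $O(\kappa^2(K\varepsilon)^N)=O(\varepsilon^N)$. The truncated series are linear combinations of the circuit's output bits. Hence there are reals $\phi_v,\psi_v=O(\kappa^2)$ such that, whenever $\xi$ is valid and encodes $(k,\beta)$,
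$$\sum_v\phi_v\xi_v=F_{\tau(k,\beta)}(k)+O(\varepsilon^N),\qquad\sum_v\psi_v\xi_v=G_{\tau(k,\beta)}(k)+O(\varepsilon^N).\tag{8}$$

**Step 2: the groups.** Give every $\mathcal G_v^+$ the pattern $(7,8)$. Give $\mathcal G_v^-$ the pattern $(1,5,9)$ for $v\ge1$ and the pattern $(6,9)$ for $v=0$. All three patterns sum to 15. Their sums of cubes are $855$, $855$ and $945$.

For a group $\mathcal G_v^\pm$ with pattern $(j_i)$, we choose sizes $\lambda_i=j_iL_v+O(\varepsilon^3)$ such that
$$\lambda(\mathcal G_v^\pm)=15L_v\pm(\varepsilon^3h_v+\phi_v),$$
$$gf(\mathcal G_v^\pm)=15L_v+\tfrac\kappa3L_v^3\sum_ij_i^3\pm(\varepsilon^3h_v+\psi_v).$$
To do so, put $\lambda_1=j_1L_v\pm(\varepsilon^3h_v+\phi_v)-\zeta$ and $\lambda_2=j_2L_v+\zeta$. If there is a third package, put $\lambda_3=j_3L_v$. The first equation holds for all $\zeta$. By (4), the second becomes
$$\sum_i\nu(\lambda_i)-\tfrac13L_v^3\sum_ij_i^3=\pm(\psi_v-\phi_v)/\kappa.$$
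At $\zeta=0$, both sides are $O(\varepsilon^5)$. For $|\zeta|\le\varepsilon^2$, the left side has derivative $(j_2^2-j_1^2)L_v^2+O(\varepsilon^3)=\Theta(\varepsilon^2)$. There is therefore a solution $\zeta=O(\varepsilon^3)$.

The groups have total size $2H$, and
$$\begin{aligned}\lambda(A(\xi))&=H+\textstyle\sum_v(\varepsilon^3h_v+\phi_v)\xi_v,\\ gf(A(\xi))&=gJ+\textstyle\sum_v(\varepsilon^3h_v+\psi_v)\xi_v+30\kappa\varepsilon^3\,\mathbf 1[\xi_0=-1].\end{aligned}\tag{9}$$
Equations (6), (8) and (9) give (i).

**Step 3: all other sets.** Among the pattern entries at index $v$, the only subsets that sum to 15 are the two groups. Suppose $A$ is not of the form $A(\xi)$, and take the largest $v$ at which its entries do not sum to 15. Then
$$|\lambda(A)-H|\ge L_v-15\sum_{v'<v}L_{v'}-O(\varepsilon^3)\ge\varepsilon/2.$$
If instead $A=A(\xi)$ and (6) fails, then (9) gives $|\lambda(A)-H|\ge\varepsilon^3/2$.

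Replacing $f(A)$ by $\lambda(A)$, $J$ by $H$ and $g$ by 1 changes the lines by $O(\kappa)$. In both cases, therefore,
$$\ell_A(x)-(\sigma x+c)=2e^{2H}\big(\cosh(2\lambda(A)-2H)-1\big)+O(\varepsilon^7)=\Omega(\varepsilon^6).$$

Finally, suppose (6) holds and $\xi_0=-1$. By (9), $\lambda(A)=H+O(\kappa^2)$ and $f(A)=J+\Theta(\kappa\varepsilon^3)$. Since $\partial\mathcal L/\partial\mu=2+O(\varepsilon)$, this gives (ii).

**Step 4: computation.** The functions $F_\tau,G_\tau$ are explicit expressions in arithmetic operations, exponentials, logarithms and a square root. Their denominators and the arguments of the logarithms and root have modulus at least a fixed power of $\varepsilon$. Truncated power series arithmetic thus gives their first $N$ coefficients to polynomially many bits in polynomial time. The derivative bound in Step 2 lets us find each $\zeta$ by bisection. ∎

The matching upper bound needs care, because $w_K$ can have exponentially many bits. We compose piecewise linear functions in parallel, an idea used in [13].

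**Lemma 8.** Both questions of RTPD are in PSPACE.

*Proof.* Call a function an *envelope* if it is a maximum of lines with non-negative slopes. Represent it by the distinct lines that are strictly largest somewhere.

The composition of two envelopes is the maximum of the pairwise compositions of their lines. An envelope is strictly increasing after an initial constant piece, if it has one. So each breakpoint of the outer function creates at most one new breakpoint, and the numbers of breakpoints at most add. After duplicates are removed, each line can be tested for redundancy by comparing its intersection points with the other lines. Both composition and pruning have uniform circuits of depth polylogarithmic in the total bit length.

Each $u_{k,j}$ is a composition of $k$ envelopes evaluated at 0. Given these numbers, (2) expresses $w_k$ in the same way. Compute all these compositions along balanced binary trees, which have $O(\log K)$ levels.

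Each initial envelope has at most exponentially many lines, so the same holds for every intermediate envelope. Each intermediate line is a composition of at most $K$ initial lines, so its bit length is at most exponential. We obtain uniform circuits of exponential size and polynomial depth, and these can be evaluated in polynomial space [14]. The assignment question is answered by also comparing all pairs of lists in (2) at $k=K-1$. ∎

**Theorem 3.** With agent-dependent success probabilities and $K$ in binary, the value question and the assignment question of RTPD are PSPACE-complete, even if $\theta=0$.

*Proof.* Membership is Lemma 8. For hardness, use the packages of Lemma 7 together with $t_*$. Lemmas 6 and 7 give
$$\min_A\ell_A(\hat x_k)=\hat x_{k+1}+O(\varepsilon^N).$$
Every $\ell_A$ has slope in $(0,1]$, so errors at most add along (5). As $x_0=\hat x_0=0$, we obtain $x_k=\hat x_k+O(\varepsilon^N)$ for all $k\le K$.

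The first epoch corresponds to $k=K-1$. By (7), the two branches of the last instruction differ by $m_K\omega(q-1)\omega^d=\Omega(\omega^{d+2})$. This dominates the error $O(\varepsilon\omega^{d+2})$. By Lemmas 4, 6 and 7, assignments that encode neither branch lose even more.

Let $v$ be the variable for the input wire $\beta$, and designate a package of $\mathcal G_v^+$. An optimal policy gives it to agent 1 in the first epoch exactly when $\Phi$ is true. The opposite choice loses $\Omega(\omega^{d+2})$.

For the value question, let $W=(1+g)(1-s^K)-s^Kp_K$. Then
$$w_K-W=-s^Km_K\omega z_K+O(\varepsilon^N).$$
This has magnitude $\Omega(\omega^{d+1})$ and is positive exactly when $\Phi$ is false. Since PSPACE is closed under complement, this suffices. Rounding $W$ and all parameters to within $\varepsilon^N$ preserves both answers. ∎

### E. Infinite Horizon Package Delivery

The difficulty disappears when the mission never ends.

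**Proposition 1.** With two agents and infinitely many epochs, the optimal expected reward is $\sum_{j=1}^2\max\{0,\max_i\gamma_{i,j}-\theta\}$. An optimal policy can be found in $O(n)$ operations.

*Proof.* An attempt by agent $j$ on package $t_i$ has expected net reward $\gamma_{i,j}-\theta$ times its failure probability. Each agent fails at most once, which gives the upper bound. To attain it, take in turn each agent whose best ratio exceeds $\theta$. Let it deliver its best package once per epoch until it fails, as in [1]. ∎

## IV. CONCLUSIONS AND FUTURE WORK

We have shown that single-agent package delivery over $K$ epochs has algebraic complexity $\Theta(n\log(n+K))$ for $n\ge2$. With two agents, replanning between epochs and a binary horizon, exact optimization is #P-hard for identical agents and PSPACE-complete for agent-dependent risks. Unless P = PSPACE, no rule computable in polynomial time can therefore replace the reward-to-risk ratio and remain optimal for two different agents.

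Our two-agent instances have exponentially long horizons and exponentially small reward gaps, so they do not rule out efficient approximation. The exact complexity for identical agents also remains open. It lies between #P-hardness and PSPACE, and it would be interesting to know whether some fixed number of identical agents already makes the problem PSPACE-hard.
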